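# Limits of Laguerre approximation for random graphs with prescribed degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue density of a large mixed-regular random graph is governed by a Hammerstein equation, which Akara-pipattana and Evnin solve numerically using $J+1$ Laguerre functions. We determine how fast such approximations can converge when the degrees are bounded, at least 3, and not all equal. For each real spectral parameter $\lambda$, two explicit $2\times2$ matrices define an exponent $\kappa(\lambda)<1$. For any solution of the equation and any $\kappa'>\kappa$, the best $L^2$ approximation error is at least $\exp(-J^{\kappa'})$ for infinitely many $J$. Geometric convergence is therefore impossible. The exponent is attained whenever the cavity Green function has nonzero imaginary part. Under the same condition, the local density of states falls below $\varepsilon$ with probability $\exp[-\Theta(\varepsilon^{-\kappa/(1-\kappa)})]$. For the mixture of degrees 3 and 5 treated by Akara-pipattana and Evnin, we verify the condition at $\lambda=0$, where $\kappa=3/4$.

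## 1 Introduction

Nonlinear integral equations with Bessel kernels have described sparse random matrix spectra since [1, 2]; rigorous derivations can be found in [3, 4]. Akara-pipattana and Evnin [5] obtained such an equation as the saddle point condition of a field theory for graphs with prescribed degrees. Let $q_k$ be the fraction of edge ends attached to vertices of degree $k+1$, and put $F(y)=\sum_kq_ky^k$. For the unknown of [5], normalized so that $f(0)=1$, the equation reads

$$f(\rho)=1-\int_0^\infty d\rho'\,\sqrt{\rho/\rho'}\,J_1(2\sqrt{\rho\rho'})\,e^{-i\lambda\rho'}F(f(\rho')).\tag{1}$$

One more integration gives the eigenvalue density at $\lambda$.

For regular graphs, a single exponential solves (1) and yields the McKay distribution. For mixed-regular graphs, the method of [5], building on [6], approximates $f$ by an exponential times a polynomial of degree $J$. The agreement with sampled spectra is excellent already at $J=7$, and reaching arbitrarily high precision is left as a problem. However the equation is projected, the error cannot be smaller than

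$$E_J(f,\gamma)=\inf_{\deg P\le J}\|f-P(\rho)e^{-\gamma\rho}\|_{L^2(0,\infty)}.\tag{2}$$

For Erdős–Rényi graphs of small mean degree, the failure of polynomial approximations has been attributed to finite tree components [7]. These are absent when all degrees are at least 3, so one might hope that (2) decays geometrically.

We show that it never does once two degrees are mixed, and we find the exponent that limits the decay. The main difficulty is that $f$ is complex and oscillating, and need not be the only solution of (1). A lower bound must therefore exclude cancellations, with no positivity to rely on.

We define the exponent and state the results in section 2. After a Fourier reformulation in section 3, we prove the lower bound for arbitrary solutions in sections 4 and 5. In section 6 we show that the cavity solution attains the exponent whenever its Green function is nonreal, and we obtain the lower tail of the local density of states in that case. Section 7 treats the two examples of [5], and section 8 discusses related work and limitations.

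## 2 Transfer matrices and the exponent

Throughout, the smallest and largest degrees satisfy $3\le d_-<d_+<\infty$, and $k_\pm=d_\pm-1$. A *solution* is a bounded continuous function satisfying (1) at a real $\lambda$. If the integral does not converge absolutely, it is read with $\lambda-i0$ in place of $\lambda$.

The positive constants $c,C$ may change from line to line. They may depend on $\lambda$, $F$, the solution and other fixed parameters. We write $a\asymp b$ if $cb\le a\le Cb$ in the limit considered.

A spherically symmetric solution of the eigenvalue equation on a tree obeys $k\psi_{n+1}+\psi_{n-1}=\lambda\psi_n$ at a level where each vertex has $k$ children. The corresponding transfer matrix is

$$T_k=\begin{pmatrix}\lambda/k&-1/k\\1&0\end{pmatrix}.$$

For a word $\omega=(k_1,\dots,k_n)$ in the two letters $k_\pm$, put $T_\omega=T_{k_n}\cdots T_{k_1}$ and $k_\omega=k_1\cdots k_n$. The joint spectral radius of the two matrices $k_\pm^\sigma T_{k_\pm}$ is

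$$\varrho(\sigma)=\lim_{n\to\infty}\max_{|\omega|=n}\|k_\omega^\sigma T_\omega\|^{1/n}=\inf_n\max_{|\omega|=n}\|k_\omega^\sigma T_\omega\|^{1/n},$$

in any operator norm. It is positive, and $k_-^h\le\varrho(\sigma+h)/\varrho(\sigma)\le k_+^h$ for $h>0$. We may thus define $s$, $\kappa$ and $\tau$ by

$$\varrho(s)=1,\qquad \kappa=\frac1{2(1-s)},\qquad \tau=\frac\kappa{1-\kappa}=\frac1{1-2s}.\tag{3}$$

These numbers depend only on $\lambda$ and $d_\pm$. The degree proportions play no role.

**Lemma 1.** *For all real $\lambda$ one has $s<1/2$, so that $0<\kappa<1$. If $|\lambda|<d_-$, then $s>0$ and $\kappa>1/2$. Moreover,*

$$\kappa(0)=\frac{\log(k_-k_+)}{2\log k_+},\qquad \kappa(\lambda)=\frac{\log k_-}{2\log\frac{|\lambda|+\sqrt{\lambda^2-4k_-}}2}\le\frac12\quad\text{for }|\lambda|\ge d_-.\tag{4}$$

The proof is in the Appendix.

**Theorem 1.** *Let $f$ be any solution of (1), and let $\gamma>0$.*

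*(a) For every $\kappa'>\kappa$, one has $E_J(f,\gamma)\ge\exp(-J^{\kappa'})$ for infinitely many $J$.*

*(b) If $E_J(f,\gamma)=O(\exp(-J^{\kappa'}))$ for some $\kappa'>1/2$, then $|\lambda|<d_-$, and for all large $J$*

$$\inf_{\gamma'>0}E_J(f,\gamma')\ge\exp(-CJ^\kappa).$$

To show sharpness, we use the cavity recursion

$$G\overset{d}{=}\frac1{\lambda-G_1-\dots-G_K},\qquad \mathbb P(K=k)=q_k,\tag{5}$$

where the $G_i$ are independent copies of $G$, independent of $K$. We call a law solving (5) *extended* if $\operatorname{Im}G>0$ almost surely. This is the situation in the absolutely continuous spectrum of the limiting tree; we discuss existence in section 7. At a vertex of degree $d$, the local density of states is $\operatorname{Im}G_o/\pi$, where $G_o=(\lambda-G_1-\dots-G_d)^{-1}$.

**Theorem 2.** *Suppose that $G$ has an extended law at $\lambda$.*

*(a) The function $f(\rho)=\mathbb E\,e^{iG\rho}$ solves (1), and $E_J(f,\gamma)\le C\exp(-cJ^\kappa)$ for each fixed $\gamma>0$.*

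*(b) For each fixed $d$, one has $-\log\mathbb P(\operatorname{Im}G_o\le\varepsilon)\asymp\varepsilon^{-\tau}$ as $\varepsilon\to0$.*

For this solution and $|\lambda|<d_-$, the two theorems give $\log(1/E_J)\asymp J^\kappa$, even if $\gamma$ is optimized for each $J$.

From now on we take $\lambda\ge0$. Changing the sign of $\lambda$ sends $f$ to $\bar f$ and $G$ to $-\bar G$, and it conjugates $-T_k$ by $\operatorname{diag}(1,-1)$.

The matrices $T_{k_\pm}$ have no common real eigenvector. Indeed, the two images of $(\alpha,\beta)$ are parallel only if $\alpha=0$ or $\beta=\lambda\alpha$, and in neither case are they parallel to $(\alpha,\beta)$.

We use the invariant body theorem [8]: if finitely many real matrices $M_i$ have joint spectral radius 1 and no common nontrivial invariant subspace, there is a centrally symmetric convex body equal to the convex hull of its images under the $M_i$. This gives $B\subset\mathbb R^2$ with

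$$B=\operatorname{conv}\big(k_-^sT_{k_-}B\cup k_+^sT_{k_+}B\big).\tag{6}$$

The norm with unit ball $B$ will be denoted by $N$.

## 3 Fourier representation

Put $\ell_j(\rho)=L_j(2\rho)e^{-\rho}$, so that the functions $\sqrt{2\gamma}\,\ell_j(\gamma\rho)$ form an orthonormal basis of $L^2(0,\infty)$. We have

$$|\ell_j|\le1,\qquad \ell_j'=-\ell_j-2\sum_{i<j}\ell_i,\qquad |\ell_j(\rho)|\le2^{j+1}e^{-\rho/3}.\tag{7}$$

The first two facts are classical. The third is Cauchy's estimate on $|t|=1/2$ for the generating function $\sum_jt^j\ell_j=(1-t)^{-1}e^{-\rho(1+t)/(1-t)}$.

In sections 3–5, $f$ is a solution with $E_J(f,\gamma)=O(\exp(-J^{\kappa'}))$ for some $\kappa'\in(0,1)$. By (7), all derivatives of $f$ are bounded. Splitting its Laguerre series at $j=\gamma\rho/6$ gives $|f(\rho)|\le C\exp(-c\rho^{\kappa'})$. Define

$$A(r)=\sup_{\rho\ge r^2}|f(\rho)|,\qquad \nu=\liminf_{r\to\infty}\frac{\log\log(1/A(r))}{\log r}\in[2\kappa',\infty].$$

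Theorem 1(a) will follow once we prove $\nu\le2\kappa$.

The Landau–Kolmogorov inequality on a half-line states that $\|h^{(n)}\|_\infty\le C_m\|h\|_\infty^{1-n/m}\|h^{(m)}\|_\infty^{n/m}$ for $n<m$. It gives, for every $\epsilon\in(0,1)$,

$$\sup_{\rho\ge r^2}|f^{(n)}(\rho)|\le C_{n,\epsilon}A(r)^{1-\epsilon}.\tag{8}$$

Thus $f$ and $u=e^{-i\lambda\rho}F(f)$ decrease rapidly, together with all their derivatives.

As is customary in rigorous supersymmetric arguments [9], we regard a function of $\rho$ as a radial function $h[x]=h(x\cdot x)$ on $\mathbb R^2$. A prime on a function always denotes the $\rho$-derivative. Put

$$\hat h(\xi)=\frac1\pi\int_{\mathbb R^2}e^{2i\xi\cdot x}h(x)\,dx.$$

On radial functions this is the unitary involution with kernel $J_0(2\sqrt{\rho\rho'})$. Integrating (1) by parts, and separately differentiating it, gives

$$f=-\widehat{u'},\qquad f'=-\hat u.\tag{9}$$

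## 4 Rapidly decaying solutions

We first prove that

$$\nu>1\quad\Longrightarrow\quad \lambda<d_-\ \text{ and }\ \log(1/A(r))\asymp r^{2\kappa}.\tag{10}$$

The idea is to measure the growth of $f$ in the complex domain, in the manner of Gelfand and Shilov [10]. There the nonlinearity cannot hide anything by cancellation.

If $\nu>1$, both $f[x]$ and $\hat f[x]=-u'[x]$ are $O(e^{-|x|^{1+\epsilon}})$ for some $\epsilon>0$. Hence $f[x]$ extends to an entire function on $\mathbb C^2$, bounded in each tube $|\operatorname{Im}z|\le R$. Being radial, it is an entire function of $z\cdot z$. For $v=(\alpha,\beta)\in\mathbb R^2\times\mathbb R^2$, define the even function

$$S_h(v)=\log\sup_{x\in\mathbb R^2}e^{2\alpha\cdot x}\,|h[x+i\beta]|.$$

The function $S_f$ is convex. To see this along the line $(\alpha+ta,\beta+tb)$, consider

$$\Phi(\zeta)=f[x+i\beta+i\zeta b]\exp\big(2\alpha\cdot(x+i\zeta b)+2\zeta\,a\cdot x+i\zeta^2a\cdot b\big).$$

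At $\zeta=t+iy$ its modulus is $e^{2(\alpha+ta)\cdot(x-yb)}|f[x-yb+i(\beta+tb)]|$. This grows at most exponentially in $y$, so the three lines theorem applies and gives convexity.

The decay of $f$ and $\hat f$ bounds $S_f(\alpha,0)$ and $S_f(0,\beta)$ polynomially. By convexity, for some finite $P$,

$$S_f(v)\le C(1+|v|)^P.\tag{11}$$

In particular, $f[x+i\beta]$ decays faster than any exponential in $x$, locally uniformly in $\beta$. This justifies the contour shifts below.

**Lemma 2.** *Uniformly in $\alpha$ and $\beta$,*

$$S_{F(f)}(\alpha,\beta)=\max_{k=k_\pm}k\,S_f(\alpha/k,\beta)+O(1).$$

*Proof.* The upper bound follows from $|F(y)|\le\max(|y|^{k_-},|y|^{k_+})$.

For the lower bound, let $k$ be either of $k_\pm$. There are $r_0<1<r_1$ such that $|F(y)|\ge c|y|^k$ whenever $|y|\le r_0$ or $|y|\ge r_1$. We need to bound $e^{2\alpha\cdot x}|f[x+i\beta]|^k$ by $C\exp S_{F(f)}(\alpha,\beta)$. Only points with $r_0<|f[x+i\beta]|<r_1$ require an argument.

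From such a point, move along a ray on which $\alpha\cdot x$ does not decrease. Since $f[x+i\beta]\to0$, we reach a point $\tilde x$ with $|f[\tilde x+i\beta]|=r_0$. Then

$$e^{2\alpha\cdot x}|f[x+i\beta]|^k\le c^{-1}(r_1/r_0)^k\,e^{2\alpha\cdot\tilde x}\,|F(f[\tilde x+i\beta])|.\qquad\square$$

Write $S\preceq\tilde S$ if there is a $C$ such that, for all $v$,

$$S(v)\le C\log(2+|v|)+\sup_{|w|\le C}\tilde S(v+w).$$

This relation is transitive. For an entire $h$ with $S_h$ locally bounded above, we have

$$S_{\hat h}(\alpha,\beta)\preceq S_h(-\beta,\alpha),\qquad S_{h'}\preceq S_h.\tag{12}$$

For the first relation, shifting the contour by $i\alpha$ gives

$$e^{2\alpha\cdot\xi}|\hat h[\xi+i\beta]|\le\frac1\pi\int e^{-2\beta\cdot x}|h[x+i\alpha]|\,dx.$$

The four shifts of $\beta$ by $(\pm1,\pm1)$ then supply the integrable factor $e^{-2|x_1|-2|x_2|}$.

For the second relation, put $\Psi=e^{2\alpha\cdot z}h[z]$, so that $e^{2\alpha\cdot z}h'[z]=(\partial_1\Psi-2\alpha_1\Psi)/2z_1$. When $|z_1|\ge1$, use Cauchy's estimate on a unit disc. When $|z_1|<1$, reduce to $|z_1|=1$ by the maximum principle.

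By (9), (12) and evenness, $S_f(\alpha,\beta)\preceq S_u(-\beta,\alpha)\preceq S_f(\alpha,\beta)$. Since $|e^{-i\lambda z\cdot z}|=e^{2\lambda\operatorname{Re}z\cdot\operatorname{Im}z}$, we also have $S_u(-\beta,\alpha)=S_{F(f)}(\lambda\alpha-\beta,\alpha)$. Lemma 2 now turns the integral equation into the two-sided relation

$$S_f(v)\ \preceq\ \max_{k=k_\pm}k\,S_f(T_kv)\ \preceq\ S_f(v),\tag{13}$$

where $T_k(\alpha,\beta)=((\lambda\alpha-\beta)/k,\alpha)$.

To solve (13), embed $B$ in the plane where $\alpha$ and $\beta$ point along the first coordinate axis, and put $m(R)=\max_{v\in B}S_f(Rv)$. This function is nondecreasing. It satisfies $m(R)\ge cR$ for large $R$, because $f[x]\ne0$ at some point with $x_1>0$.

If $v\in RB$ and $w\in\mathbb R^4$ is bounded, then $v+w$ lies in the convex hull of $(R+C)B$ and the copy of that set along the second axis. Convexity and rotation invariance give $S_f(v+w)\le m(R+C)$. Also, by (6) and convexity, the maximum defining $m(R)$ is attained on one of the two sets $k^sT_kB$. For large $R$, the two halves of (13) therefore give

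$$m(R)\le C\log R+k\,m(k^{-s}R+C),\tag{14}$$

$$k\,m(R)\le C\log R+m(k^sR+C).\tag{15}$$

Each holds for at least one $k\in\{k_-,k_+\}$, which may depend on $R$.

If $s\le0$, then (15) gives $m(R+C)\ge\frac32m(R)$ for large $R$, contradicting (11). Thus $s>0$, and Lemma 1 gives $\lambda<d_-$.

Put $n(R)=m(R)/R^{1/s}$. For $R$ beyond some $R_0$, the two inequalities imply, with their respective choices of $k$,

$$n(R)\le(1+R^{-1/2})\,n(k^{-s}R+C),\qquad n(k^sR+C)\ge(1-R^{-1/2})\,n(R).$$

Iterate the first downward from $R$ and the second upward from $R_0$. The arguments change geometrically, so the products of the error factors stay bounded away from zero and infinity. Monotonicity of $m$ fills the gaps in the upward sequence. Hence $m(R)\asymp R^{1/s}$.

The vectors $(1,0)$ and $T_k(1,0)=(\lambda/k,1)$ are independent. By convexity and evenness, $m(R)$ is at most the larger of $S_f(CR,0)$ and $S_f(T_k(CR,0))$. By (13) and convexity,

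$$k\,S_f(T_k(CR,0))\le C'\log R+\tfrac12S_f(2CR,0).$$

As $S_f(t,0)$ is nondecreasing for $t\ge0$, we conclude that for large $t$

$$ct^{1/s}\le S_f(t,0)=\log\sup_{r\ge0}e^{2tr}A(r)\le Ct^{1/s}.\tag{16}$$

It remains to take a standard Tauberian step [11]. Optimizing the upper bound over $t$ gives $A(r)\le\exp(-cr^{1/(1-s)})$. For the lower bound, given a large $r$, choose $t$ with $4tr=ct^{1/s}$. Points below $r$ contribute at most $A(0)\exp(ct^{1/s}/2)$ to the supremum in (16). Therefore

$$e^{ct^{1/s}}\le\sup_{r'\ge r}e^{2tr'}A(r')\le A(r)^{1/2}\,e^{C(2t)^{1/s}/2}.$$

Since $t^{1/s}\asymp r^{1/(1-s)}=r^{2\kappa}$, this proves (10).

**Proof of Theorem 1(b).** We may take $1/2<\kappa'<1$, so that $\nu>1$ and (10) applies. For large $R$,

$$cA(\sqrt R)^{k_-}\le\sup_{\rho\ge R}|u|\le\int_R^\infty|u'|\,d\rho\le C\sup_{\rho\ge R}|u'|^{1/2}.$$

Hence both $h=f$ and $h=\hat f=-u'$ satisfy $\sup_{\rho\ge R}|h|\ge e^{-CR^\kappa}$. Since $h'$ is bounded, it follows that $\|h\|_{L^2(R,\infty)}\ge e^{-CR^\kappa}$, with a larger $C$.

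Let $\gamma'\ge1$. By (7) and Cauchy–Schwarz, the orthogonal projection of $h$ on the trial space in (2) has $L^2(6J,\infty)$ norm at most $C2^Je^{-2J}$, uniformly in $\gamma'$. Thus

$$E_J(h,\gamma')\ge e^{-CJ^\kappa}-Ce^{-J}.$$

Differentiating $\widehat{e^{-\gamma\rho}}=\gamma^{-1}e^{-\rho/\gamma}$ in $\gamma$ shows that the transform exchanges the trial spaces with parameters $\gamma$ and $1/\gamma$. So $E_J(f,1/\gamma')=E_J(\hat f,\gamma')$, which covers the remaining parameters. As $\kappa<1$, the claim follows. $\square$

## 5 Slowly decaying solutions

To finish the proof of Theorem 1(a), we must exclude $2\kappa<\nu\le1$. By Lemma 1, this can only occur for $\lambda\ge d_-$. Analytic continuation is no longer available, so we localize near one well-chosen point.

Write $k=k_-$. By (4), the roots of $kw^2-\lambda w+1$ are $k^{-1/(2\kappa)}$ and a number at least 1. The number $w_0=k^{-1/\nu}$ lies strictly between them, so $\lambda-kw_0>1/w_0$. Fix $w$ slightly larger than $w_0$, so that

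$$kw^\nu>1,\qquad \lambda-kw>k^{1/\nu}.\tag{17}$$

There is a sequence $r\to\infty$ along which, with $\Lambda=\log(1/A(r))$,

$$\Lambda=r^{\nu+o(1)},\qquad A(tr)\le e^{-(t^\nu-o(1))\Lambda}\quad\text{for every fixed }t>0.\tag{18}$$

Such points are known as Pólya peaks [12]. To construct them, put $g(\sigma)=\log\log(1/A(e^\sigma))-\nu\sigma$, so that $\liminf g(\sigma)/\sigma=0$. Given a small $\epsilon$, take a large $\sigma_0$ such that $g(\sigma_0)\le\epsilon^2\sigma_0$ and $g(\sigma)\ge-\epsilon^2\sigma$ for $\sigma\ge\sigma_0/2$. Let $\sigma_*$ minimize $g(\sigma)+\epsilon|\sigma-\sigma_0|$ on $[\sigma_0/2,2\sigma_0]$. Then, on this interval,

$$|\sigma_*-\sigma_0|\le3\epsilon\sigma_0,\qquad |g(\sigma_*)|\le2\epsilon^2\sigma_0,\qquad g(\sigma)\ge g(\sigma_*)-\epsilon|\sigma-\sigma_*|.$$

Taking $r=e^{\sigma_*}$, with $\epsilon\to0$ and $\sigma_0\to\infty$, gives (18).

In this section, $\lesssim$ denotes an inequality up to a factor $e^{o(\Lambda)}$ along this sequence. By (8), (9) and (18), uniformly on $|x|\ge tr$,

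$$|f[x]|+|f'[x]|\lesssim e^{-t^\nu\Lambda},\qquad |\hat f[x]|=|u'[x]|\lesssim e^{-kt^\nu\Lambda}.\tag{19}$$

Since $r^2/\Lambda\to\infty$, these bounds survive convolution of the left-hand sides with any fixed Gaussian.

Choose $x_0$ with $|x_0|\ge r$ and $|f[x_0]|=e^{-\Lambda}$, and set

$$h_j(x)=f[x]\,e^{-|x-x_0|^2/j},\qquad H(x)=\sum_jq_j\,h_j(x)^j=F(f[x])\,e^{-|x-x_0|^2}.$$

Fourier inversion gives, for large $r$,

$$\|\hat H\|_1\ge\pi|H(x_0)|\ge q_k\,e^{-k\Lambda}.\tag{20}$$

We show that no range of frequencies can carry this much mass.

By (19), $\|\hat h_j\|_\infty\le\|h_j\|_1\lesssim e^{-\Lambda}$. Also $|\hat h_j|\le C\,|\hat f|*e^{-j|\cdot|^2}$, a rapidly decreasing function that does not depend on $x_0$. Writing $|\hat h_j|=|\hat h_j|^{1-\epsilon}|\hat h_j|^\epsilon$ with arbitrarily small $\epsilon$ converts pointwise bounds into integral ones:

$$\|\hat h_j\|_1\lesssim e^{-\Lambda},\qquad \int_{|\xi|\ge wr}|\hat h_k|\lesssim e^{-kw^\nu\Lambda}.$$

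The transform of $h_j^j$ is a constant times the $j$-fold convolution of $\hat h_j$. If $k$ frequencies add up to a vector longer than $kwr$, one of them is longer than $wr$. Therefore

$$\int_{|\xi|>kwr}|\hat H|\lesssim e^{-(k-1+kw^\nu)\Lambda}+e^{-(k+1)\Lambda}.\tag{21}$$

For the remaining frequencies, write $H=u[x]\,e^{i\lambda|x|^2-|x-x_0|^2}$. Since $\hat u=-f'$,

$$|\hat H(\xi)|\le C\big(|f'|*e^{-|\cdot|^2/(1+\lambda^2)}\big)(\xi+\lambda x_0).$$

If $|\xi|\le kwr$, then $|\xi+\lambda x_0|\ge(\lambda-kw)r$. The area of this disc is $e^{o(\Lambda)}$, so (19) gives

$$\int_{|\xi|\le kwr}|\hat H|\lesssim e^{-(\lambda-kw)^\nu\Lambda}.\tag{22}$$

By (17), the bounds (21) and (22) contradict (20). Together with (10), this shows that $\nu\le2\kappa$ in every case, and proves Theorem 1(a). $\square$

## 6 The cavity solution

We now prove Theorem 2. For $\operatorname{Im}G>0$, introduce the quadratic form on $\mathbb R^2$

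$$Q_G(\alpha,\beta)=\frac{|\alpha-G\beta|^2}{\operatorname{Im}G}=\frac{(\alpha-\beta\operatorname{Re}G)^2}{\operatorname{Im}G}+\beta^2\operatorname{Im}G.$$

It has determinant 1 and trace $Z(G)=(1+|G|^2)/\operatorname{Im}G$, so its smaller eigenvalue lies in $[1/Z,2/Z]$. The use of hyperbolic quantities such as $Z$ on trees goes back to [13]; see also [14].

Let $\Sigma=G_1+\dots+G_k$ and $G=(\lambda-\Sigma)^{-1}$. Substitution gives $Q_G(\alpha,\beta)=Q_\Sigma(\lambda\alpha-\beta,\alpha)$. The Cauchy–Schwarz inequality and its equality case then give

$$Q_G(\alpha,\beta)=\min\Big\{\sum_{i=1}^kQ_{G_i}(\alpha_i,\alpha):\ \sum_{i=1}^k\alpha_i=\lambda\alpha-\beta\Big\}.\tag{23}$$

**Lemma 3.** *There is a function $\Xi$ on the upper half-plane, with $cZ^\tau\le\Xi\le CZ^\tau$, such that $\Xi(G)\le\sum_{i=1}^k\Xi(G_i)$ whenever $G=(\lambda-G_1-\dots-G_k)^{-1}$ and $k_-\le k\le k_+$.*

*Proof.* Suppose first that $\lambda<d_-$, so that $0<s<1/2$ and $\tau>1$. By (6), $kN(T_kv)^{1/s}\le N(v)^{1/s}$ for $k=k_\pm$. The left side has the form $k\,\psi(1/k)$ with $\psi$ convex, and is therefore convex in $k$. So the inequality holds for all intermediate $k$ as well.

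Put $\Xi(G)=(\max_BQ_G)^\tau$. Taking equal $\alpha_i$ in (23) and applying Hölder's inequality gives

$$\Xi(G)^{1/\tau}\le k^{-2s}\sum_i\Xi(G_i)^{1/\tau}\le\Big(\sum_i\Xi(G_i)\Big)^{1/\tau},$$

because $1-1/\tau=2s$.

For $\lambda\ge d_-$, the Appendix provides a function $V$, comparable to $|v|^{2\kappa}$, that satisfies (28). Put $\Xi(G)=\max_v[V(v)-Q_G(v)]$, which is comparable to $Z^{\kappa/(1-\kappa)}$. The required inequality follows by applying (28) to the minimizer in (23). $\square$

Lemma 3 alone would allow one large value to travel up the tree unaided. We next show that two are always needed, a mechanism familiar from lower-tail estimates on trees such as those in [15].

Put $Y(G)=|G|^2/\operatorname{Im}G$. Then

$$Y(G)=\frac1{\operatorname{Im}\Sigma}\le\min_iZ(G_i),\qquad \frac1{\operatorname{Im}G}=\frac{|\lambda-\Sigma|^2}{\operatorname{Im}\Sigma}\le2\lambda^2Y(G)+2\sum_iY(G_i).$$

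Iterate (5) twice, and let $Z_{(2)}$ be the second largest value of $Z$ among the grandchildren $G_{ij}$. Every vertex has at least two children, so $Y(G_i)\le Z_{(2)}$. Lemma 3 gives $Z(G_i)\le C\max_jZ(G_{ij})$, and hence $Y(G)\le CZ_{(2)}$. Thus $Z(G)\le CZ_{(2)}$.

Add independent copies until there are exactly $D=k_+^2$ grandchildren. For some $C_0\ge2$, we have obtained

$$\Xi\le\Xi_1+\dots+\Xi_D,\qquad \Xi\le C_0\,\Xi_{(2)},\tag{24}$$

where the $\Xi_i$ are independent copies of $\Xi=\Xi(G)$ and $\Xi_{(2)}$ is the second largest of them.

Let $\varphi(t)=\mathbb P(\Xi\ge t)$. The second inequality gives $\varphi(C_0t)\le D^2\varphi(t)^2$. Since $\varphi(t)\to0$, iteration shows that $\varphi$ decays faster than any power. Set $b=D+1$ and $M=e\sup_{t\ge0}(1+t)^b\varphi(t)$. We claim that, for a sufficiently large $t_0$ and all integers $t\ge0$,

$$\varphi(t)\le M(1+t)^{-b}e^{-t/t_0}.\tag{25}$$

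This holds for $t\le t_0$ by the choice of $M$. For larger $t$, on the event $\Xi\ge t$, put

$$t_i=\big\lfloor\min\big(\Xi_i,(1-1/C_0)t\big)\big\rfloor.$$

By (24), at least two of these minima are at least $t/C_0$. The minima also sum to at least $t$: this is clear if none is truncated, and otherwise a truncated term and one other term already suffice. So $\sum_it_i\ge t-D$, and every $t_i$ is smaller than $t$. A union bound over the vectors $(t_i)$ and the induction hypothesis give

$$\varphi(t)\le t^DM^D(C_0/t)^{2b}\,e^{D}e^{-t/t_0}.$$

The prefactor is $O(t^{-b-1})$, with a constant independent of $t_0$. This closes the induction, and we obtain

$$\mathbb P(Z(G)\ge t)\le Ce^{-ct^\tau}.\tag{26}$$

**Proof of Theorem 2(a).** For $\operatorname{Re}a>0$,

$$\int_0^\infty\sqrt{\rho/\rho'}\,J_1(2\sqrt{\rho\rho'})\,e^{-a\rho'}d\rho'=1-e^{-\rho/a}.$$

Take $a=i(\lambda-G_1-\dots-G_K)$ and average. Fubini's theorem applies because the kernel is bounded by $\rho$ and $\mathbb EZ<\infty$. By (5), the result is (1).

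With $a=-iG$, the $j$th Laguerre coefficient of $f$ is $\sqrt{2\gamma}\,\mathbb E[(a-\gamma)^j/(a+\gamma)^{j+1}]$. Since

$$\Big|\frac{a-\gamma}{a+\gamma}\Big|^2=1-\frac{4\gamma\operatorname{Im}G}{|a+\gamma|^2}\le1-\frac cZ,$$

this coefficient is at most $C\,\mathbb Ee^{-cj/Z}$ in modulus. Splitting at $Z=j^{1/(1+\tau)}$ and using (26) bounds it by $Ce^{-cj^\kappa}$. Summing the squares over $j>J$ completes the proof. $\square$

**Proof of Theorem 2(b).** By (23), $1/\operatorname{Im}G_o=Q_{G_o}(1,0)\le C\sum_{i\le d}Z(G_i)$. So (26) gives the upper bound on the probability.

For the lower bound we force a spherically symmetric tree. In the operator norm induced by $N$, each $k_\pm^sT_{k_\pm}$ has norm at most 1. Since $\varrho(s)=1$, there are words of every length with $\|k_\omega^sT_\omega\|=1$, and all their initial segments have the same property. For each $t\ge1$, there is thus a word with $t\le k_\omega\le k_+t$ and $\|T_\omega\|=k_\omega^{-s}$.

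Let $v_0=(\lambda/d,1)$. The three vectors $v_0$ and $T_{k_\pm}v_0$ span the plane. After prepending at most one letter, we therefore have

$$t\le k_\omega\le k_+^2t,\qquad |T_\omega v_0|\ge ct^{-s}.$$

Construct $G_o$ by iterating (5) along a tree, with independent copies of $G$ in generation $n+1$, where $n=|\omega|$. Choose $Z_0$ with $\mathbb P(Z\le Z_0)\ge1/2$. Consider the event that:

- every vertex in generation $j$ has $k_j$ children, for $1\le j\le n$;
- all $dk_\omega$ vertices in generation $n+1$ have $Z\le Z_0$.

This imposes at most $2dk_\omega$ conditions, so it has probability at least $e^{-Ct}$.

If all $k$ children of a vertex satisfy $Q_{G_i}\ge Q$ for a positive quadratic form $Q$, then (23) and convexity give $Q_G(v)\ge kQ(T_kv)$. Starting from $Q(v)=|v|^2/Z_0$ in the last generation, we find on our event

$$\frac1{\operatorname{Im}G_o}\ge\frac{d\,k_\omega|T_\omega v_0|^2}{Z_0}\ge ct^{1-2s}=ct^{1/\tau}.$$

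Taking $t=C\varepsilon^{-\tau}$ completes the proof. $\square$

## 7 Two mixed-regular examples

Extended laws arise from the Green function of the limiting tree at $z=\lambda-i\eta$, whose law solves (5) with $z$ in place of $\lambda$ [4]. For almost every $\lambda$, its boundary value exists and solves (5). The probability $y$ that this value is real satisfies $y=F(y)$, so it is 0 or 1; compare [16, Lemma 3.1]. Theorem 2 thus applies at almost every $\lambda$ where the local density of states is not almost surely zero.

Furthermore, if the laws are tight in the open half-plane as $\eta\downarrow0$, every limit point is extended. Fix the degrees, one of them being $k+1$, and fix $0<E<2$. Theorem 4 of [14] bounds $\mathbb E|G|^2$ and $\mathbb E(\operatorname{Im}G)^{-2}$ uniformly for $|\lambda|<E\sqrt{F'(1)}$ and small $\eta$, provided that $q_k$ is close enough to 1. This gives whole intervals on which Theorem 2 applies.

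The two mixtures of [5] are far from regular, so we treat them directly at $\lambda=0$.

**Proposition 1.** *Let $y_*\in(0,1)$ solve $y+F(y)=1$. If*

$$\vartheta=F'(1)\sum_k\frac{q_k\,y_*^{k-1}}k<1,\tag{27}$$

*then the cavity laws at $z=-i\eta$ are tight in the open half-plane as $\eta\downarrow0$.*

*Proof.* Here $G=ia$, where $0<a\le1/\eta$ and $a\overset d=(\eta+a_1+\dots+a_K)^{-1}$. Let $\delta=1/(k_++1)$, take $\eta\le\delta$, and put $y=\mathbb P(a<\delta)$. If all children have $a_i<\delta$, the parent has $a>1$. Thus $y+F(y)\le1$, and so $y\le y_*$.

If some child has $a_i\ge\delta$, then $a\le1/\delta$. Otherwise we use $a\le K^{-2}\sum_ia_i^{-1}$. Hence

$$\mathbb Ea\le\frac1\delta+\sum_k\frac{q_ky_*^{k-1}}k\,\mathbb Ea^{-1},\qquad \mathbb Ea^{-1}=\eta+F'(1)\,\mathbb Ea.$$

Under (27), both expectations stay bounded. $\square$

The first example of [5] has 70% of vertices of degree 3 and 30% of degree 5. The second has equal numbers of vertices of degrees 4 and 12. Both satisfy (27):

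| Degrees | $F(y)$ | $y_*$ | $\vartheta$ | $\kappa(0)$ | $\tau(0)$ |
|---|---|---|---|---|---|
| 3 and 5 | $(7y^2+5y^4)/12$ | $<2/3$ | $<0.64$ | $3/4$ | $3$ |
| 4 and 12 | $(y^3+3y^{11})/4$ | $<5/6$ | $<0.63$ | $\log33/\log121\approx0.729$ | $\approx2.69$ |

In the first example, the best approximation to any limiting cavity solution at $\lambda=0$ therefore has error $\exp[-\Theta(J^{3/4})]$. Reaching accuracy $\varepsilon$ takes $\Theta(\log^{4/3}(1/\varepsilon))$ basis functions, even with the optimal $\gamma$.

The particular projector used in [5] behaves worse than the best approximation. It truncates the Taylor series of $e^{\gamma\rho}f(\rho)$. For these solutions $f(\rho)=\mathbb Ee^{-a\rho}$ with $a>0$, so the $J$th term of the resulting series is

$$\mathbb E(\gamma-a)^J\,\frac{\rho^Je^{-\gamma\rho}}{J!}.$$

Its supremum norm is at least $cJ^{-1/2}|\mathbb E(1-a/\gamma)^J|$. Since $1/\operatorname{Im}G_o=a_1+\dots+a_d$, Theorem 2(b) shows that $a$ is unbounded. Along even $J$, the norm thus grows faster than any exponential. In both examples, for every fixed $\gamma$, the truncation of the exact solution at $\lambda=0$ diverges in the supremum norm. This is compatible with the good performance at $J=7$, and it does not determine how the roots of the truncated nonlinear system behave.

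## 8 Conclusions

For bounded degrees that are at least 3 and not all equal, no solution of (1) at real $\lambda$ has a geometrically convergent Laguerre expansion. In particular, no solution is a finite sum of decaying exponentials. This makes rigorous, in that setting, the proliferation of exponentials described in [5]. The exponent $\kappa(\lambda)$ is exact wherever an extended law exists. It depends only on the extreme degrees, so an arbitrarily small admixture of a second degree already has the full effect on it.

General convergence results for Laguerre approximations, such as those discussed in [17], give upper bounds under analyticity assumptions on the function being approximated. Here the regularity of the function is extracted from the equation and bounded from both sides. We know of no earlier lower bound of this kind for (1).

The closest earlier results on small values of $\operatorname{Im}G$ that we know are the negative moment bounds of [14] for concentrated degrees and the power-law estimates of [15] for the Anderson model. The recent work [16] proves almost everywhere positivity of the averaged density. Theorem 2(b) gives the order of the logarithmic tail for every extended law, with no assumption of weak disorder. The appearance of stretched exponentials from trees with extreme branching is classical for the martingale limit of a branching process [18]. In our problem the best sequence of branching numbers depends on the energy, which is why a joint spectral radius enters.

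Our bounds concern the function $f$. A single integral of an approximate solution, such as the eigenvalue density, could converge faster. For $|\lambda|\ge d_-$, the lower bound identifies the exponent only along a subsequence and at fixed $\gamma$. We have not shown that the exponent is attained at energies without an extended law, and degrees 1 and 2 are not covered. Finally, trial functions with the stretched exponential decay (10) built in are not restricted by Theorem 1, and they are natural candidates for faster schemes.

## Appendix: Proof of Lemma 1

**The bound $s<1/2$.** If $s\ge1/2$, then by (6) both matrices $\sqrt{k_\pm}\,T_{k_\pm}$ map $B$ into itself. They have determinant 1, so they map $B$ onto itself. The same is then true of

$$\sqrt{k_+}\,T_{k_+}\big(\sqrt{k_-}\,T_{k_-}\big)^{-1}=\operatorname{diag}\big(\sqrt{k_-/k_+},\sqrt{k_+/k_-}\big).$$

This is impossible for a bounded body with nonempty interior.

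In the next two cases, write $k=k_-$. The eigenvalues of $T_k$ are the roots of $kw^2-\lambda w+1$. Order them so that $|w_2|\le|w_1|$.

**The range $0\le\lambda<d_-$.** Here $|w_1|<1$. The matrix $T_{k_+}$ is a convex combination of $T_k$ and $T_\infty=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, so it suffices to bound products of these two. We have

$$T_\infty T_k^jT_\infty=b_jT_\infty,\qquad b_j=(T_k^j)_{12}=-\frac1k\sum_{i=0}^{j-1}w_1^{j-1-i}w_2^i.$$

At fixed $|w_1w_2|=1/k$, the sum of the moduli of these terms is nondecreasing in $|w_1|\ge k^{-1/2}$. Comparing with $|w_1|=1$ gives $|b_j|<1/(k-1)\le1$. Since $T_k^j$ decays geometrically, there is a $\theta<1$ with $|b_j|\le\theta^{j+1}$ and $\|T_k^j\|\le C\theta^j$ for all $j$. Every product of length $n$ thus has norm at most $C\theta^n$. Hence $\varrho(0)<1$ and $s>0$.

**The range $\lambda\ge d_-$.** Here $0<w_2\le1/k$. Define $\mu\in(0,1]$ by $w_2^\mu=1/k$, and put

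$$V(\alpha,\beta)=(k-1)|\beta|^\mu+k|\alpha-w_2\beta|^\mu.$$

This function is comparable to $|v|^\mu$. We claim that, for every integer $j\ge k$,

$$V(\alpha,\beta)\le\sum_{i=1}^jV(\alpha_i,\alpha)\qquad\text{whenever }\sum_{i=1}^j\alpha_i=\lambda\alpha-\beta.\tag{28}$$

Let $\delta=\alpha-w_2\beta$. Since $\beta=(\alpha-\delta)/w_2$, subadditivity of $|\cdot|^\mu$ gives

$$V(\alpha,\beta)\le k(k-1)|\alpha|^\mu+k^2|\delta|^\mu.$$

On the other hand, $\sum_i(\alpha_i-w_2\alpha)=\delta/w_2-(j-k)w_2\alpha$. Subadditivity and $(j-k)^\mu\le j-k$ give

$$\sum_iV(\alpha_i,\alpha)\ge\big[j(k-1)-(j-k)\big]|\alpha|^\mu+k^2|\delta|^\mu.$$

The bracket equals $k(k-1)+(j-k)(k-2)$, which proves (28).

Taking equal $\alpha_i$ and iterating gives $V(v)\le k_\omega V(T_\omega v)$. So the smaller singular value of $T_\omega$ is at least $ck_\omega^{-1/\mu}$. As $\det T_\omega=1/k_\omega$, we obtain $\|T_\omega\|\le Ck_\omega^{1/\mu-1}$. The eigenvalue $w_1=k^{1/\mu-1}$ of $T_k$ shows that this exponent is attained. Hence $s=1-1/\mu$ and $2\kappa=\mu$, which is the second formula in (4).

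**The point $\lambda=0$.** The matrices $k_\pm^sT_{k_\pm}$ are antidiagonal, with entries of moduli $k_\pm^s$ and $k_\pm^{s-1}$. Since $0<s<1/2$, the largest entry among all products of length $2n$ has modulus $(k_+^sk_-^{s-1})^n$. Therefore $s=\log k_-/\log(k_-k_+)$, which gives the first formula in (4). $\square$
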